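# Counterfactual Cocycles under Arbitrary Noise: Sharp Quantitative Identifiability and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dance and Bloem-Reddy proved that a counterfactual cocycle built from triangular monotone maps is identifiable whatever the law of the latent noise. Their theorem concerns exact equality of distributions, and gives no bound on the counterfactual error of a model that fits only approximately. We prove sharp quantitative versions that still allow an arbitrary noise law. For any model, the worst-case modulus of identifiability equals, up to universal constants, the largest mean speed of certain orbits. For bi-Lipschitz triangular cocycles with $p$ outcomes, this modulus has Hölder exponent exactly $2^{1-p}$. The minimax rate from $n$ observations is $n^{-1/2^p}$, and we also determine it with continuous treatments or covariates. For a binary treatment, the cocycle MMD estimator with a Laplace kernel attains this rate. For each fixed flow architecture, a new estimator attains the rate $n^{-1/2}$ uniformly over all noise laws and parameter values, with no compactness, Lipschitz or convexity condition.

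## 1 Introduction

A clinician who has seen a patient respond to one treatment may want to know how the same patient would have responded to another. A randomized trial reveals the outcome distribution under each treatment, but not how the outcomes of one unit are linked across treatments. That link has to come from a model.

Dance and Bloem-Reddy (2024), henceforth DB, model the link by transports $Y(x)=T_{x,x'}(Y(x'))$. They show that coherent transports form a *cocycle*, which in the bijective case factorizes as $T_{x,x'}=f_x\circ f_{x'}^{-1}$. Their identifiability theorems show that if every $f_x$ is triangular monotone increasing (TMI), then the outcome distributions determine the cocycle. The latent noise may be discrete, singular or dependent across coordinates.

A fitted model never matches the outcome distributions exactly. To use identifiability, one needs to know how much counterfactual error a small mismatch can hide. The rates available for triangular maps depend on properties of the noise law, such as smooth densities or curvature of a population loss. They therefore give up the robustness that motivates cocycles. We ask what can be guaranteed for all noise laws at once.

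### 1.1 Our Contributions

In Section 2, we fix the setting and review earlier results.

In Section 3, we treat arbitrary models. DB's general criterion asks whether a non-trivial transformation preserves the outcome law. We show that its quantitative, noise-uniform counterpart asks how far an orbit of the transformation can travel in $N$ steps (Theorem 2). Taking $N\approx\sqrt n$ bounds the minimax risk of every model from below, and determines it for finite models (Corollary 3).

In Section 4, we prove our main result. For bi-Lipschitz TMI maps $S,T$ of $[0,1]^p$ and *every* law $P$,

$$\int\|S-T\|\,dP\ \le\ C\,\mathrm{MMD}(S_\#P,T_\#P)^{2^{1-p}},$$

where the MMD uses the Laplace kernel. The exponent cannot be improved, even with the Hellinger distance on the right (Theorem 4). With finitely many treatments the minimax rate is $n^{-1/2^p}$, so each additional outcome squares the required sample size. Theorem 5 gives this rate and its extension to continuous treatments and covariates.

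In Section 5, we show that this loss disappears for a fixed flow architecture. Orbits then cross the boundary of any box a bounded number of times (Theorem 7). This yields a finite-sample $n^{-1/2}$ guarantee for all noise laws, treatment laws and parameter values (Theorem 8).

All proofs are in Appendix A.

## 2 Background and Limitations of Existing Results

**Setting.** We observe $n$ independent copies of $(X,Y)$, where

$$Y=f_X(\xi),\qquad \xi\perp\!\!\!\perp X. \tag{1}$$

Each $f_x$ is a bijection of the outcome space $\mathbb Y$, and the law of $\xi$ is unknown. As in DB, covariates are absorbed into $X$, spaces are standard Borel, and maps are Borel. Write $P_x$ for the law of $f_x(\xi)$. The cocycle $T_{x,x'}=f_x\circ f_{x'}^{-1}$ satisfies $(T_{x,x'})_\#P_{x'}=P_x$.

On $\mathbb R^p$, $\|\cdot\|$ denotes the $\ell_1$ norm. The counterfactual error of an estimate $\hat T$ is

$$\mathcal L(\hat T)=\iiint\|\hat T_{x,x'}(y)-T_{x,x'}(y)\|\,P_{x'}(dy)\,P_X(dx')\,P_X(dx).$$

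The integrating measure is the one in DB's definition of identifiability.

**TMI maps.** Let $I$ be a compact interval or $\mathbb R$. A map $g:I^p\to I^p$ is TMI if $g_j$ depends only on $y_1,\dots,y_j$, and $g_j(y_{<j},\cdot)$ is an increasing bijection of $I$ for every $y_{<j}$. These maps form a group.

**Distances.** We write $W_1$ for the Wasserstein distance, $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Thus $\mathrm{TV}\le H$. Constants $c,C>0$ may change between lines and never depend on $n$ or the noise law.

### 2.1 Identifiability of Counterfactual Transports

DB's Theorem 5 states that a cocycle with values in a group $\mathbb G$ is identifiable exactly when every element of $\mathbb G$ preserving $P_{x_0}$ is almost surely the identity. Their Theorem 6 verifies this for TMI maps and every law. It builds on the uniqueness theory of Bogachev et al. (2005), who also prove continuity of triangular maps in total variation, without a rate.

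Related results cover bijective causal models (Nasr-Esfahany et al., 2023), optimal transport mechanisms (Ribeiro et al., 2025), non-monotone triangular models (Tan et al., 2026) and heterogeneous covariates (Braun et al., 2026). These identifiability statements concern exactly matching distributions.

### 2.2 Estimation of Transport Maps

DB's cocycle MMD (CMMD) estimator is consistent on compact finite-dimensional models (their Theorem 10). It estimates the parameter at rate $n^{-1/2}$ under further conditions, including Lipschitz dependence on the parameter and local strong convexity of the population loss (their Theorem 12). These conditions involve the noise law, and the conclusion is not uniform in it.

Irons et al. (2022) and Wang and Marzouk (2022) give nonparametric rates for triangular flows with a known reference law and smooth densities bounded away from zero. Martino et al. (2026) analyze MMD objectives for conditional generation with triangular maps. Baptista et al. (2023) bound distances between pushforwards by distances between maps, which is the reverse of the inequality needed here.

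The closest result for an arbitrary source law is that of Balakrishnan and Manole (2025). They show that Brenier maps with smooth, strongly convex potentials are stable with exponent one in $W_2$. Brenier maps do not compose, however, so they do not in general form cocycles. We will see that triangular maps behave very differently.

## 3 Quantitative Identifiability of General Cocycles

Let $d:\mathbb Y^2\to[0,1]$ be a Borel pseudometric, and let the bijections $S,T$ be two candidates for one transport. They fit the same data when $g=S\circ T^{-1}$ preserves the target law. They nearly fit the same data when $g$ nearly preserves it, as happens for a law spread along a long orbit of $g$.

**Definition 1 (Orbit Speed).** For a bijection $g$ and an integer $N\ge1$, let

$$\mathsf v_N(g)=\sup_{y\in\mathbb Y}\frac1N\sum_{t=0}^{N-1}d(g^{t+1}y,g^ty).$$

For a set $\mathcal T$ of bijections, let $\mathsf v_N(\mathcal T)=\sup_{S,T\in\mathcal T}\mathsf v_N(S\circ T^{-1})$.

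**Theorem 2 (Modulus of Identifiability).** *Let $S,T$ be bijections of $\mathbb Y$, let $g=S\circ T^{-1}$, and let $N\ge1$.*

*(i) For every law $P$,*

$$\int d(S,T)\,dP\le \mathsf v_N(g)\,\bigl\{1+N\,\mathrm{TV}(S_\#P,T_\#P)\bigr\}.$$

*(ii) There is a law $P$ with $H(S_\#P,T_\#P)\le\sqrt2/N$ and $\int d(S,T)\,dP\ge \mathsf v_N(g)/2$.*

So the largest error compatible with a mismatch of $\sqrt2/N$, in either TV or $H$, lies between $\mathsf v_N(g)/2$ and $(1+\sqrt2)\mathsf v_N(g)$. The proof of (i) builds a bounded *potential* whose increase along $g$ pays for the displacement. This is the sub-action construction of ergodic optimization (see Jenkinson, 2019).

As in Donoho and Liu (1991), a Hellinger modulus leads to minimax bounds.

**Corollary 3 (Minimax Risk of a General Model).** *In (1), let $X$ be uniform on $\{0,1\}$, $f_0=\mathrm{id}$, $f_1=T\in\mathcal T$ and $\xi\sim P$. Put*

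$$R_n=\inf_{\hat T}\ \sup_{T\in\mathcal T,\;P}\ \mathbb E\int d(\hat T,T)\,dP,\qquad N=\lceil\sqrt n\rceil.$$

*Then $R_n\ge \mathsf v_N(\mathcal T)/32$. If $\mathcal T$ is finite, then also $R_n\le C\sqrt{\log(2|\mathcal T|)}\;\mathsf v_N(\mathcal T)$, with $C$ universal.*

For infinite models, the potentials must be simple enough to be estimated simultaneously. The next two sections construct such potentials for TMI maps.

## 4 Lipschitz Triangular Cocycles

### 4.1 The Sharp Stability Exponent

Let $\mathbb Y=[0,1]^p$ and $L>1$. Let $\mathcal G_L$ be the set of TMI maps $g$ such that $g$ and $g^{-1}$ are $L$-Lipschitz. Fix $\lambda>0$, and let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of the Laplace kernel $e^{-\lambda\|y-y'\|}$. The maximum mean discrepancy (MMD) below refers to this kernel. Define

$$D(P,Q)=\sup\Bigl\{\int\varphi\,d(P-Q):\ \|\varphi\|_{\mathcal H}\le1,\ \mathrm{Lip}(\varphi)\le1\Bigr\}.$$

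Then $D\le\min\{\mathrm{MMD},W_1,2\,\mathrm{TV}\}$, so a bound in terms of $D$ gives one for each of these distances. For integers $s\ge1$, put

$$\kappa_s=\Bigl(\frac{s}{s+1}\Bigr)^{p-1},\qquad\text{so that}\quad\kappa_1=2^{1-p}.$$

**Theorem 4 (Sharp Identifiability under TMI Maps).**

*(i) There is $C=C(p,L,\lambda)$ such that, for all $S,T\in\mathcal G_L$, every law $P$ on $[0,1]^p$ and every $j\le p$,*

$$\int|S_j-T_j|\,dP\le C\,D(S_\#P,T_\#P)^{2^{1-j}}.$$

*(ii) Fix $s\ge1$ and $\eta>0$. For all small $\varepsilon>0$, there are $S\in\mathcal G_L$ with $\|S-\mathrm{id}\|_{C^s}\le\eta$ and a law $P$ with a smooth positive density such that*

$$H(S_\#P,P)\le\varepsilon,\qquad\int|S_p(y)-y_p|\,P(dy)\ge c\,\varepsilon^{\kappa_s}.$$

*Here $c$ does not depend on $\varepsilon$.*

Taking $s=1$ shows that the exponent in (i) is optimal. With $d(y,y')=\|y-y'\|/p$, Theorem 2 then gives $\mathsf v_N(\mathcal G_L)\asymp N^{-2^{1-p}}$.

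The proof of (i) smooths a one-dimensional potential in the earlier coordinates, which costs one square root per coordinate. A related trade-off appears in bounds on adapted Wasserstein distances (Blanchet et al., 2024). There the regularity is imposed on the laws, while here it is imposed only on the maps.

**Example 1.** Ignoring the boundary, consider

$$g(y_1,y_2)=\bigl(y_1+\delta,\ y_2+\sqrt\delta\cos(y_1/\sqrt\delta)\bigr).$$

This map is bi-Lipschitz uniformly in $\delta$. Its orbits approximately follow the curves $y_2=\sin(y_1/\sqrt\delta)+\text{const}$. A law spread smoothly along such a curve changes by order $\delta$, while a typical unit moves by order $\sqrt\delta$. The proof of (ii) iterates this effect, with each coordinate driving a faster oscillation of the next.

**Example 2.** For the Gaussian kernel, (i) fails with every positive exponent, even when $p=1$. Let $P$ be uniform, $T=\mathrm{id}$, and $S^{-1}(y)=y+\chi(y)\sin(my)/m$, where $\chi$ is a small smooth bump supported in $(0,1)$. Then $\int|S-T|\,dP\asymp1/m$, whereas

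$$\int\varphi\,d(S_\#P-P)=-\frac1m\int\varphi'(y)\chi(y)\sin(my)\,dy.$$

The unit ball of the Gaussian RKHS is bounded in every $C^r$. Integration by parts shows that the Gaussian MMD is $O(m^{-r})$ for every $r$.

### 4.2 Minimax Estimation

**Assumption 1.**

1. $X$ takes values in $\{1,\dots,K\}\times[0,1]^q$, where $q\ge0$, and $K\ge2$ if $q=0$. Its law is fixed, with density bounded above and away from zero.
2. Model (1) holds with every $f_x\in\mathcal G_L$.
3. For constants $B>0$ and $\beta\in(0,1]$, we have $W_1(P_{(a,z)},P_{(a,z')})\le B\|z-z'\|^\beta$.

The last condition is empty when $q=0$. It holds for every noise law if $f$ is uniformly $\beta$-Hölder in $z$. Put

$$\varepsilon_n=n^{-\beta/(2\beta+q)},\qquad J=\lceil n^{1/(2\beta+q)}\rceil.$$

Partition the treatment space into $KJ^q$ cells, each consisting of one arm and a cube of side $1/J$. Let $\hat P_A$ be the empirical law of the outcomes in cell $A$, or a fixed point mass if the cell is empty. A candidate $\hat f$ assigns a map $\hat f_A\in\mathcal G_L$ to each cell. It defines the cocycle $\hat T_{x,x'}=\hat f_A\circ\hat f_{A'}^{-1}$ for $x\in A$ and $x'\in A'$. We use an empirical version of DB's pairwise discrepancy,

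$$\hat\ell(\hat f)=\frac1{(KJ^q)^2}\sum_{A,A'}D\bigl(\hat P_A,(\hat f_A\circ\hat f_{A'}^{-1})_\#\hat P_{A'}\bigr)^2.$$

**Theorem 5 (Minimax Rate).** *Over all mechanisms and noise laws satisfying Assumption 1,*

$$\inf_{\hat T}\ \sup\ \mathbb E\,\mathcal L(\hat T)\ \asymp\ \varepsilon_n^{\,2^{1-p}}.$$

*For $q=0$ this is $n^{-1/2^p}$. More precisely:*

*(i) Every data-dependent candidate $\hat f$ satisfies*

$$\mathbb E\,\mathcal L(\hat T)\le C\bigl(\mathbb E\,\hat\ell(\hat f)+\varepsilon_n^2\bigr)^{1/2^p},$$

*and $\mathbb E\inf\hat\ell\le C\varepsilon_n^2$. If $q=0$, both statements also hold with MMD in place of $D$.*

*(ii) Fix $s\ge1$ and $\eta>0$. Restrict the model to maps with $\|f_x-\mathrm{id}\|_{C^s}\le\eta$ and to noise with a smooth positive density. For large $n$, every estimator still has worst-case risk at least $c\,\varepsilon_n^{\kappa_s}$.*

Part (i) converts a training loss into a bound on counterfactual error, however the candidate was trained. Its proof applies Theorem 4 with $P$ equal to an empirical measure. This is possible because that theorem holds for every law.

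**Corollary 6 (Optimality of CMMD).** *Let $K=2$ and $q=0$. Any measurable minimizer of DB's V-statistic CMMD loss over $\mathcal G_L^2$, with the Laplace kernel of any fixed bandwidth, attains the minimax rate $n^{-1/2^p}$.*

## 5 Cocycles with a Fixed Architecture

We now let $\mathbb Y=I^p$ with $I=[0,1]$ or $I=\mathbb R$, so that heavy tails are allowed. Example 1 needs more and more oscillations as $\delta\to0$, which a fixed network cannot produce. We express this property through *definability* in an o-minimal expansion of the real field (van den Dries, 1998).

**Assumption 2.** The sets $\Theta$ and $\mathbb X$ are definable subsets of Euclidean spaces. The map $(\theta,x,y)\mapsto f_{\theta,x}(y)$ is definable, and each $f_{\theta,x}$ is TMI.

By Wilkie (1996), every map built from finitely many arithmetic operations, comparisons, exponentials and logarithms is definable in one such structure. Assumption 2 therefore covers masked autoregressive and neural spline flows with ReLU, sigmoid, tanh or softplus conditioners, provided all layers use the same variable order. The weights may be unbounded.

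**Theorem 7 (Bounded Crossings).** *Let $(g_u)_{u\in U}$ be a definable family of TMI maps of $I^p$, and let $(E_u)_{u\in U}$ be a definable family of subsets of $I^p$. There is a definable function $(u,y)\mapsto\varphi_u(y)$, taking finitely many values, such that*

$$\bigl|\mathbf 1_{E_u}(g_uy)-\mathbf 1_{E_u}(y)\bigr|\le\varphi_u(g_uy)-\varphi_u(y)\qquad\text{for all }u,y. \tag{2}$$

Let $M=\max\varphi-\min\varphi$. Summing (2) shows that an orbit enters or leaves $E_u$ at most $M$ times. Integrating it gives stability with exponent one, for every law $P$:

$$P(E_u\,\triangle\,g_u^{-1}E_u)\le M\,\mathrm{TV}\bigl((g_u)_\#P,P\bigr).$$

The proof is a discrete analogue of the Rolle argument of Khovanskii (1991). The direction in which a point can cross a graph is determined by its earlier coordinates. So between two opposite crossings, those coordinates must themselves cross the boundary of a definable set.

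**The estimator.** Fix a definable family $(E_a)_{a\in\mathcal A}$ of events in $\mathbb Y$, such as all boxes. Write $T^\theta_{x,x'}=f_{\theta,x}\circ f_{\theta,x'}^{-1}$, and let $\theta_0$ be the true parameter. For two independent observations $O=(X,Y,X',Y')$, define

$$\mathrm{err}(\theta)=\sup_{a\in\mathcal A}\ \mathbb P\Bigl\{\mathbf 1_{E_a}\bigl(T^\theta_{X,X'}Y'\bigr)\ne\mathbf 1_{E_a}\bigl(T^{\theta_0}_{X,X'}Y'\bigr)\Bigr\}.$$

This is the largest fraction of units for which the model wrongly answers whether the counterfactual outcome lies in $E_a$. If $I=[0,1]$ and the events include all sets $\{y_j\le t\}$, then integrating over $t$ gives $\mathcal L(T^\theta)\le p\,\mathrm{err}(\theta)$.

Apply Theorem 7 with

$$u=(\theta,\theta',a,x,x'),\qquad g_u=T^\theta_{x,x'}\circ(T^{\theta'}_{x,x'})^{-1},\qquad E_u=E_a.$$

Split the data into $m=\lfloor n/2\rfloor$ pairs $O_1,\dots,O_m$, and set

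$$h_{\theta,\theta',a}(x,y,x',y')=\varphi_u(T^\theta_{x,x'}y')-\varphi_u(y),\qquad \hat\theta\in\arg\min_\theta\ \max_{\theta',a}\ \frac1m\sum_{i=1}^m h_{\theta,\theta',a}(O_i).$$

This is a minimum-distance estimator in the style of Yatracos (1985), with the potentials as test functions.

**Theorem 8 (Noise-Uniform $\sqrt n$-Rate).** *Under Assumption 2, there is a constant $C$, depending only on the architecture and the family of events, with the following property. For every $\theta_0\in\Theta$, all laws of $X$ and $\xi$, every $n\ge2$ and every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

$$\mathrm{err}(\hat\theta)\le C\sqrt{\frac{\log(2/\alpha)}n}.$$

*If an adversary replaces at most $\rho n$ observations, the bound increases by at most $C\rho$.*

Compared with DB's Theorem 12, this result uses a different estimator and bounds the counterfactual error directly. It is non-asymptotic and uniform. It needs no compactness, Lipschitz, moment or convexity condition.

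The order $n^{-1/2}$ is optimal whenever some $E_a$ separates two predictions $T^\theta_{x,x'}y$ and $T^{\theta'}_{x,x'}y$. To see this, take $X$ uniform on $\{x,x'\}$ and $d(y,y')=|\mathbf 1_{E_a}(y)-\mathbf 1_{E_a}(y')|$. Then $\mathsf v_N\ge1/N$, and Corollary 3 applies after absorbing $f_{x'}$ into the noise.

## 6 Conclusion

We have turned the identifiability of counterfactual cocycles into sharp error bounds that hold for every noise law. Orbit speed governs the general case. The rate is $n^{-1/2^p}$ for bi-Lipschitz triangular cocycles and $n^{-1/2}$ for each fixed architecture.

Two questions remain open. For $C^s$ maps with $s\ge2$ and $p\ge2$, we prove the lower bound $\varepsilon_n^{\kappa_s}$ but no matching upper bound. For fixed architectures, our estimator relies on a cell decomposition. We give neither an efficient algorithm for it nor an explicit value of the constant in Theorem 8.

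## Appendix A. Proofs

### A.1 Proofs for Section 3

We first record two standard devices.

**Lemma 9 (Testing).** *Let $H^2(Q_0,Q_1)\le1/n$. If $\ell_0,\ell_1\ge0$ are functions of $n$ observations with $\ell_0+\ell_1\ge r$, then $\int\ell_0\,dQ_0^n+\int\ell_1\,dQ_1^n\ge r/8$.*

**Proof.** The Hellinger affinity of the product laws is $(1-H^2/2)^n\ge1/2$. By Cauchy–Schwarz, $\int\min(dQ_0^n,dQ_1^n)$ is at least half its square. ∎

**Lemma 10 (Selection).** *Let $\mu(\theta,k)$ and $\hat\mu(\theta,k)$ be bounded arrays, with $\Delta=\sup|\hat\mu-\mu|$. Suppose that $\mu(\theta_0,k)=0$ for all $k$, and that $e(\theta)\le r+\sup_k\mu(\theta,k)$ for all $\theta$. Then any minimizer $\hat\theta$ of $\sup_k\hat\mu(\theta,k)$ satisfies $e(\hat\theta)\le r+2\Delta$.*

**Proof.** We have $\sup_k\mu(\hat\theta,k)\le\Delta+\sup_k\hat\mu(\hat\theta,k)\le\Delta+\sup_k\hat\mu(\theta_0,k)\le2\Delta$. ∎

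**Proof of Theorem 2.** Put $Q=T_\#P$, $c(y)=d(gy,y)$ and $\mathsf v=\mathsf v_N(g)$. Then $S_\#P=g_\#Q$ and $\int d(S,T)\,dP=\int c\,dQ$.

(i) Define the Borel function

$$\Phi(y)=\sup_{m\ge0}\sum_{t=0}^{m-1}\{c(g^ty)-\mathsf v\}.$$

Each full block of $N$ terms has a non-positive sum, and the remaining terms sum to at most $N\mathsf v$. Hence $0\le\Phi\le N\mathsf v$. Separating the first term gives $\Phi\ge c-\mathsf v+\Phi\circ g$. So $\varphi=N\mathsf v-\Phi$ takes values in $[0,N\mathsf v]$ and satisfies

$$c\le\mathsf v+\varphi\circ g-\varphi. \tag{3}$$

Integrating against $Q$ proves (i).

(ii) Choose $y$ with $\sum_{t=0}^{N-1}c(g^ty)\ge\frac56N\mathsf v$. For $t\in\mathbb Z$, let

$$a_t=\bigl(1-\mathrm{dist}(t,[0,N-1])/N\bigr)_+,\qquad Z=\sum_ta_t^2.$$

Then $N\le Z\le5N/3$. Take $Q=Z^{-1}\sum_ta_t^2\,\delta_{g^ty}$ and $P=(T^{-1})_\#Q$. We get $\int c\,dQ\ge\mathsf v/2$.

The laws $Q$ and $g_\#Q$ are the images, under $t\mapsto g^ty$, of the weights $a_t^2/Z$ and $a_{t-1}^2/Z$. Taking images cannot increase $H$, so

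$$H^2(g_\#Q,Q)\le Z^{-1}\sum_t(a_t-a_{t-1})^2\le2/N^2.\qquad∎$$

**Proof of Corollary 3.** For the lower bound, fix $S,T\in\mathcal T$ and take $P$ from Theorem 2(ii). The two laws of $(X,Y)$ differ only when $X=1$. Their squared Hellinger distance is therefore at most $1/N^2\le1/n$. By the triangle inequality, the two losses of any estimator sum to at least $\mathsf v_N(S\circ T^{-1})/2$. Lemma 9 shows that one of the two risks is at least $\mathsf v_N(S\circ T^{-1})/32$.

For the upper bound, write $\mathsf v=\mathsf v_N(\mathcal T)$. Let $\varphi_{S,T}$ be the potential in (3) for $S\circ T^{-1}$. Define

$$h_{S,T}(0,y)=2\varphi_{S,T}(Sy),\qquad h_{S,T}(1,y)=-2\varphi_{S,T}(y).$$

If $T_0$ is the true map, then $\mathbb Eh_{T_0,T}=0$ for all $T$. By (3), $\int d(S,T_0)\,dP\le\mathsf v+\mathbb Eh_{S,T_0}$. Apply Lemma 10 with $\hat\mu$ the sample means. Since $|h_{S,T}|\le2N\mathsf v$, Hoeffding's maximal inequality gives

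$$\mathbb E\Delta\le2N\mathsf v\sqrt{2\log(2|\mathcal T|^2)/n}.$$

Finally, $N\le2\sqrt n$. ∎

### A.2 Proofs for Section 4

**Proof of Theorem 4(i).** The RKHS of $e^{-\lambda|t-t'|}$ on $[0,1]$ is the Sobolev space $H^1$, with an equivalent norm. The RKHS of a product kernel is the tensor product of the factors (Berlinet and Thomas-Agnan, 2004). So any finite sum $\varphi$ of products of univariate Lipschitz functions satisfies

$$\|\varphi\|_{\mathcal H}^2\le C\sum_{\nu\in\{0,1\}^p}\|\partial^\nu\varphi\|_{L^2}^2. \tag{4}$$

Let $g=S\circ T^{-1}$, which is TMI and $L^2$-Lipschitz. Let $U\sim T_\#P$ and $V=g(U)\sim S_\#P$. We must bound $e_j=\mathbb E|V_j-U_j|$. Write $D$ for $D(S_\#P,T_\#P)$.

*Step 1: a one-dimensional potential.* For $a\in[0,1]^{j-1}$, let

$$\varphi_a(t)=\int_0^t\operatorname{sign}\{g_j(a,r)-r\}\,dr.$$

Then $|\varphi_a|\le1$ and $\mathrm{Lip}(\varphi_a)\le1$. If $t<r<g_j(a,t)$, monotonicity gives $g_j(a,r)>r$. If $g_j(a,t)<r<t$, it gives $g_j(a,r)<r$. Therefore

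$$\varphi_a(g_j(a,t))-\varphi_a(t)=|g_j(a,t)-t|. \tag{5}$$

*Step 2: interpolation.* Fix an integer $m\ge1$. Let $b_a$ be the multilinear hat functions on the grid $\{0,1/m,\dots,1\}^{j-1}$. For $j=1$ there is a single function, equal to one. These functions are non-negative and sum to one, and $\sum_a|\partial^\nu b_a|\le(2m)^{|\nu|}$ almost everywhere for $\nu\in\{0,1\}^{j-1}$. Put

$$\varphi(y)=\sum_ab_a(y_{<j})\,\varphi_a(y_j).$$

This function is $2m$-Lipschitz in $y_{<j}$. All the derivatives in (4) are bounded by $(2m)^{j-1}$. Hence both $\|\varphi\|_{\mathcal H}$ and $\mathrm{Lip}(\varphi)$ are at most $Cm^{j-1}$, and

$$\mathbb E\varphi(V)-\mathbb E\varphi(U)\le Cm^{j-1}D. \tag{6}$$

If $b_a(U_{<j})>0$, then $|V_j-g_j(a,U_j)|\le L^2(j-1)/m$. For such $a$, (5) gives

$$\varphi_a(V_j)-\varphi_a(U_j)\ge|V_j-U_j|-2L^2(j-1)/m.$$

Average this with weights $b_a(U_{<j})$, and use the Lipschitz bound in $y_{<j}$ to obtain

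$$\varphi(V)-\varphi(U)\ge|V_j-U_j|-2L^2(j-1)/m-2m\|V_{<j}-U_{<j}\|.$$

Together with (6), this yields

$$e_j\le\frac{2L^2(j-1)}m+2m\sum_{i<j}e_i+Cm^{j-1}D. \tag{7}$$

*Step 3: induction.* The claim is trivial if $D>1$. Otherwise take any $\varepsilon\in(0,1]$ with $\varepsilon\ge D$. By (7), $e_1\le C\varepsilon$.

For $j\ge2$, put $r=\varepsilon^{2^{1-j}}$ and $m=\lceil1/r\rceil$. The induction hypothesis gives $\sum_{i<j}e_i\le Cr^2$. Since $2^{j-1}\ge j$, we also have $\varepsilon\le r^j$. Each term in (7) is thus at most $Cr$. Letting $\varepsilon$ decrease to $D$ completes the proof. ∎

Both lower bounds rest on the following construction.

**Lemma 11 (Cascade).** *Fix $s\ge1$ and $\eta>0$. For all large $N$, there are a smooth flow $(g^\tau)_{\tau\in\mathbb R}$ of TMI maps of $[0,1]^p$ and a law $P$ with a smooth positive density such that:*

*(a) $g^\tau\in\mathcal G_L$ and $\|g^\tau-\mathrm{id}\|_{C^s}\le\eta$ for $|\tau|\le1$;*

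*(b) $H(g^\tau_\#P,g^{\tau'}_\#P)\le C|\tau-\tau'|/N$ for all $\tau,\tau'$;*

*(c) $\int|g^1_p(y)-y_p|\,P(dy)\ge cN^{-\kappa_s}$.*

*The constants do not depend on $N$.*

**Proof.** We work on $[-4,4]^p$. Rescaling to $[0,1]^p$ changes only constants.

*Step 1: the vector field.* Let $\chi$ be smooth, supported in $(-4,4)$, and equal to one on $[-3,3]$. Choose a smooth $\psi:\mathbb R\to[0,3]$, supported in $(0,1)$, such that $\psi^{-1}([1,2])$ consists of two intervals, with $\psi'=8$ on the first and $\psi'=-8$ on the second.

Fix a small $\eta_0>0$. Put $\delta_1=1/N$ and, for $j\ge2$,

$$m_j=\bigl\lfloor(\eta_0/\delta_{j-1})^{1/(s+1)}\bigr\rfloor,\qquad\delta_j=8m_j\delta_{j-1},\qquad\psi_j(z)=\sum_{k=0}^{m_j-1}\psi\bigl(m_j(z-1)-k\bigr).$$

For large $N$, we have $m_j\ge1$ and $\delta_j\asymp\delta_{j-1}^{s/(s+1)}$. In particular, $\delta_p\asymp N^{-\kappa_s}$ and $\delta_p\le1/2$. Let $g^\tau$ be the flow of

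$$v_1(y)=\delta_1\chi(y_1),\qquad v_j(y)=\delta_{j-1}\psi_j'(y_{j-1})\,\chi(y_j)\quad(j\ge2).$$

The system is triangular, and $v_j$ vanishes near $y_j=\pm4$. Solutions of a scalar differential equation cannot cross, so each $g^\tau$ is a TMI diffeomorphism of the cube.

For $j\ge2$, $\|v_j\|_{C^s}\le C\delta_{j-1}m_j^{s+1}\le C\eta_0$, with $C$ independent of $\eta_0$. The same bound holds for $v_1$ once $N\ge1/\eta_0$. The variational equations and Grönwall's inequality give $\|g^\tau-\mathrm{id}\|_{C^s}\le C\eta_0$ for $|\tau|\le1$. Since $(g^\tau)^{-1}=g^{-\tau}$, (a) follows for small $\eta_0$.

*Step 2: one orbit.* Let $\gamma(t)=g^t(0)$ for $0\le t\le3N$. A *passage* of coordinate $j$ is a time interval during which $\gamma_j$ traverses $[1,2]$ at constant velocity $\delta_j$ (upward) or $-\delta_j$ (downward). We claim that:

- $|\gamma_j|\le3$;
- $\{t:\gamma_j(t)\in[1,2]\}$ is a finite disjoint union of passages, all contained in $[N,2N]$;
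- exactly $m_2\cdots m_j$ of these passages are upward.

For $j=1$ this holds because $\gamma_1(t)=t/N$. Suppose it holds for $j-1$. Define $\tilde\gamma$ to be $\psi_j(\gamma_{j-1})$ during upward passages of coordinate $j-1$, $-\psi_j(\gamma_{j-1})$ during downward ones, and zero otherwise.

Since $\psi_j$ is supported in $(1,2)$, the function $\tilde\gamma$ is smooth. In all three cases its derivative is $\delta_{j-1}\psi_j'(\gamma_{j-1})$. Also $|\tilde\gamma|\le3$, so $\chi(\tilde\gamma)=1$. Uniqueness of solutions gives $\gamma_j=\tilde\gamma$.

Each upward passage of coordinate $j-1$ therefore contains $m_j$ upward and $m_j$ downward passages of coordinate $j$, at speed $8m_j\delta_{j-1}=\delta_j$. Outside the upward passages of coordinate $j-1$, we have $\gamma_j\le0$. This proves the claim.

Each upward passage of coordinate $p$ lasts $1/\delta_p\ge2$. Their total duration is $m_2\cdots m_p/\delta_p=8^{1-p}N$. Hence

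$$\mathrm{Leb}\{t\in[N,2N]:\gamma_p(t+1)-\gamma_p(t)=\delta_p\}\ge8^{1-p}N/2. \tag{8}$$

*Step 3: the law.* Let $Z$ have density $w^2$, where $w$ is a fixed smooth, compactly supported, non-negative function that is positive on $[1,2]$. The function

$$F(y)=\mathbb E\bigl|g_p^{NZ+1}(y)-g_p^{NZ}(y)\bigr|$$

is continuous, and (8) gives $F(0)\ge c\delta_p$. Choose $\zeta$, independent of $Z$, with a smooth positive density on the cube that is concentrated enough near $0$ to give $\mathbb EF(\zeta)\ge F(0)/2$.

Let $P$ be the law of $g^{NZ}(\zeta)$. It has a smooth positive density and satisfies (c). Moreover, $g^\tau_\#P$ is the law of $g^{N(Z+\tau/N)}(\zeta)$. Therefore

$$H(g^\tau_\#P,g^{\tau'}_\#P)\le\|w(\cdot-\tau/N)-w(\cdot-\tau'/N)\|_{L^2}\le\|w'\|_{L^2}|\tau-\tau'|/N,$$

which is (b). ∎

**Proof of Theorem 4(ii).** In Lemma 11, take $S=g^1$ and $N=C/\varepsilon$. ∎

**Proof of Theorem 5(i).** Fix a cell $A$ and $x\in A$. Let $\bar P_A$ be the law of $Y$ given $X\in A$, and let $n_A$ be the number of observations in $A$. Assumption 1, convexity of $W_1$, and the binomial law of $n_A$ give

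$$W_1(\bar P_A,P_x)\le C\varepsilon_n,\qquad\mathbb E\frac1{1+n_A}\le\frac1{nP_X(A)}\le C\varepsilon_n^2. \tag{9}$$

Given $n_A$, the outcomes in $A$ are independent draws from $\bar P_A$. The kernel takes values in $[0,1]$. So for any fixed $L^2$-Lipschitz map $R$ of the cube,

$$\mathbb E\bigl[\mathrm{MMD}(R_\#\hat P_A,R_\#\bar P_A)^2\mid n_A\bigr]\le\frac2{1+n_A}.$$

Using $D\le\min\{\mathrm{MMD},W_1\}$, the triangle inequality and (9), we get $\mathbb E\,D(R_\#\hat P_A,R_\#P_x)^2\le C\varepsilon_n^2$.

Let $x'\in A'$. Apply the last bound to $A$ with $R=\mathrm{id}$, and to $A'$ with $R=T_{x,x'}$. Since $(T_{x,x'})_\#P_{x'}=P_x$,

$$\mathbb E\,D\bigl(\hat P_A,(T_{x,x'})_\#\hat P_{A'}\bigr)^2\le C\varepsilon_n^2. \tag{10}$$

Choose a point $x_A$ in each cell. Evaluating $\hat\ell$ at the candidate $(f_{x_A})_A$ shows that $\mathbb E\inf\hat\ell\le C\varepsilon_n^2$.

For any law on $[0,1]^p$, the expected $W_1$ error of an empirical measure of size $k$ is at most a constant times $k^{-1/2}$, $k^{-1/2}\log(1+k)$ or $k^{-1/p}$, for $p=1$, $p=2$ or $p\ge3$ respectively (Fournier and Guillin, 2015). Each is at most $Ck^{-1/(p+1)}$. By (9), Jensen's inequality and $p+1\le2^p$,

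$$\mathbb E\,W_1(\hat P_{A'},P_{x'})\le C\varepsilon_n^{2/(p+1)}\le C\varepsilon_n^{\kappa_1}. \tag{11}$$

Now abbreviate $T=T_{x,x'}$ and $\hat T=\hat T_{x,x'}$. Both lie in $\mathcal G_{L^2}$, so $\|\hat T-T\|$ is $2L^2$-Lipschitz. Theorem 4(i), applied with the law $\hat P_{A'}$, gives for every sample

$$\int\|\hat T-T\|\,dP_{x'}\le2L^2W_1(\hat P_{A'},P_{x'})+C\bigl\{D(\hat P_A,\hat T_\#\hat P_{A'})^2+D(\hat P_A,T_\#\hat P_{A'})^2\bigr\}^{1/2^p}.$$

Take expectations and integrate over $x,x'$. Jensen's inequality, (10), (11) and the bound $P_X(A)\le C/(KJ^q)$ give the stated inequality.

If $q=0$, then $\bar P_A=P_x$, so (10) also holds for MMD. The rest of the argument uses only $D\le\mathrm{MMD}$. ∎

**Proof of Theorem 5(ii).** We use Assouad's method. Select $r=\lfloor KJ^q/2\rfloor\ge1$ cells $A_1,\dots,A_r$. Let $\mathbb X_0$ be the union of the others, so that $P_X(\mathbb X_0)\ge c$.

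Let $A_k'\subset A_k$ be the concentric cube with half the side length. Choose $\phi_k$ with values in $[0,1]$ that equals one on $A_k'$, vanishes outside $A_k$, and is $CJ$-Lipschitz in $z$. For $q=0$, take $A_k'=A_k$ and $\phi_k=\mathbf 1_{A_k}$.

Apply Lemma 11 with $N=C_0/\varepsilon_n$, where $C_0$ is a large constant. For $\omega\in\{0,1\}^r$, consider the model

$$\xi\sim P,\qquad f_x=g^{\tau_\omega(x)},\qquad\tau_\omega=\sum_k\omega_k\phi_k.$$

Within one arm,

$$|\tau_\omega(x)-\tau_\omega(x')|\le\min\{1,CJ\|z-z'\|\}\le CJ^\beta\|z-z'\|^\beta.$$

We have $W_1\le pH$ and $J^\beta\le2/\varepsilon_n$. So Lemma 11(a,b) verifies Assumption 1 once $C_0$ is large.

If $\omega$ and $\omega'$ differ in one entry, the laws of one observation have squared Hellinger distance at most

$$CJ^{-q}N^{-2}\le C/(C_0^2n)\le1/n.$$

For an arbitrary estimator and $b\in\{0,1\}$, put

$$\ell_{k,b}=\int_{A_k'}\int_{\mathbb X_0}\int\|\hat T_{x,x'}(y)-g^b(y)\|\,P(dy)\,P_X(dx')\,P_X(dx).$$

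Under $\omega$, we have $\mathcal L(\hat T)\ge\sum_k\ell_{k,\omega_k}$. Lemma 11(c) gives $\ell_{k,0}+\ell_{k,1}\ge cP_X(A_k')N^{-\kappa_s}$. Average over $\omega$, and apply Lemma 9 to each pair differing only in entry $k$. This gives

$$\max_\omega\mathbb E_\omega\mathcal L(\hat T)\ge cN^{-\kappa_s}\sum_kP_X(A_k')\ge c\,\varepsilon_n^{\kappa_s}.$$

The case $s=1$, together with (i) applied to a minimizer of $\hat\ell$, gives the minimax rate. ∎

**Proof of Corollary 6.** Let $\Psi$ be the feature map of the kernel. Up to a term not depending on $T$, DB's loss is

$$\frac1n\sum_i\Bigl\|\Psi(Y^{(i)})-\frac1n\sum_j\Psi\bigl(T_{X^{(i)},X^{(j)}}Y^{(j)}\bigr)\Bigr\|_{\mathcal H}^2.$$

Let $\hat\pi_1,\hat\pi_2$ be the sample frequencies of the arms. Centre $\Psi(Y^{(i)})$ within each arm and use $T_{a,a}=\mathrm{id}$. Up to another term not depending on $T$, the loss equals

$$\sum_{a\ne a'}\hat\pi_a\hat\pi_{a'}^2\,\mathrm{MMD}\bigl(\hat P_a,(T_{a,a'})_\#\hat P_{a'}\bigr)^2.$$

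Outside an event of probability at most $2e^{-cn}$, both frequencies exceed a fixed positive constant. A minimizer then satisfies $\hat\ell(\hat f)\le C\inf\hat\ell$, where $\hat\ell$ is computed with MMD. On the exceptional event, $\hat\ell\le2$. Hence $\mathbb E\,\hat\ell(\hat f)\le C/n$, and Theorem 5(i) applies. ∎

### A.3 Proofs for Section 5

We use the following facts about o-minimal expansions of the real field (van den Dries, 1998, Chapters 1, 3, 5 and 6).

- **(O1)** Definable sets are Borel, and are closed under Boolean operations and projections. Compositions and inverses of definable maps are definable.
- **(O2)** A definable subset of $\mathbb R^k\times\mathbb R$ is a finite union of graphs $\{w\in W,\ t=\phi(w)\}$ and bands $\{w\in W,\ \phi_1(w)<t<\phi_2(w)\}$. The sets $W$ and the functions are definable, and bands may have infinite endpoints.
- **(O3)** A definable family of sets has finite VC dimension.
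- **(O4)** A definable family of non-empty sets has a definable selection.

**Proof of Theorem 7.** Write $G(u,y)=(u,g_uy)$. Call a definable set $E\subset U\times I^p$ *good* if

$$|\mathbf 1_E\circ G-\mathbf 1_E|\le\varphi\circ G-\varphi$$

for some definable $\varphi$ with finitely many values. We show by induction on $p$ that every definable set is good. For $p=0$, $G$ is the identity and $\varphi=0$ works.

Let $p\ge1$. Write $w=(u,y_{<p})$ and $t=y_p$. Then $G(w,t)=(\bar Gw,\Gamma_w(t))$, where $\bar G$ comes from a definable TMI family in dimension $p-1$, and $\Gamma_w$ is increasing.

The complement of a good set is good, with the same potential. The union of two good sets is good, with the sum of their potentials. Call $F$ a *lower set* if $\mathbf 1_F(w,\cdot)$ is non-increasing for every $w$. Each graph or band in (O2) is a difference of two definable lower sets. It therefore suffices to treat a definable lower set $F$.

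For each $w$, the functions $\mathbf 1_F(w,\cdot)$ and $(\mathbf 1_F\circ G)(w,\cdot)$ are non-increasing and $\{0,1\}$-valued. Hence one of them dominates the other. Let

$$W=\{w:\ \mathbf 1_F(G(w,t))\ge\mathbf 1_F(w,t)\text{ for all }t\in I\},\qquad\sigma=2\cdot\mathbf 1_W-1.$$

The set $W$ is definable by (O1), and

$$\sigma\cdot(\mathbf 1_F\circ G-\mathbf 1_F)=|\mathbf 1_F\circ G-\mathbf 1_F|.$$

Put $\psi(w,t)=\sigma(w)\{\mathbf 1_F(w,t)-\tfrac12\}$. Then

$$\begin{aligned}\psi\circ G-\psi&=\sigma\cdot(\mathbf 1_F\circ G-\mathbf 1_F)+(\sigma\circ\bar G-\sigma)(\mathbf 1_F\circ G-\tfrac12)\\&\ge|\mathbf 1_F\circ G-\mathbf 1_F|-|\mathbf 1_W\circ\bar G-\mathbf 1_W|.\end{aligned}$$

By induction, $W$ is good for $\bar G$, with some potential $\varphi_W$. So $\psi(w,t)+\varphi_W(w)$ is a potential for $F$. ∎

**Proof of Theorem 8.** The function $h$ is definable jointly in its indices and arguments, and it takes finitely many values. The maximum and minimum defining $\hat\theta$ are therefore attained. By (O4) and (O1), $\hat\theta$ can be chosen as a Borel function of the data.

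Let $V=T^{\theta_0}_{X,X'}Y'$. Given $(X,X')$, both $V$ and $Y$ have law $(f_{\theta_0,X})_\#P_\xi$. With $u=(\theta,\theta',a,X,X')$, it follows that

$$\mathbb E\,h_{\theta,\theta',a}(O)=\mathbb E\bigl[\varphi_u(T^\theta_{X,X'}Y')-\varphi_u(V)\bigr].$$

If $\theta=\theta_0$, this is zero for all $\theta'$ and $a$. If $\theta'=\theta_0$, then $T^\theta_{X,X'}Y'=g_uV$, and (2) gives

$$\mathrm{err}(\theta)\le\sup_a\mathbb E\,h_{\theta,\theta_0,a}(O).$$

Lemma 10 now yields $\mathrm{err}(\hat\theta)\le2\Delta$, where

$$\Delta=\sup_{\theta,\theta',a}\Bigl|\frac1m\sum_{i=1}^mh_{\theta,\theta',a}(O_i)-\mathbb E\,h_{\theta,\theta',a}(O)\Bigr|.$$

This supremum is universally measurable, since the family is jointly Borel.

For each of the finitely many values $b$ of $h$, the sets $\{h_{\theta,\theta',a}=b\}$ form a definable family. By (O3), its VC dimension is finite, and it depends only on the architecture and the events. A class of VC dimension $k\ge1$ has expected uniform deviation at most $C\sqrt{k/m}$ under every law (Devroye and Lugosi, 2001, Chapters 3 and 4). Summing over $b$ gives $\mathbb E\Delta\le Cm^{-1/2}$.

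As $h$ is bounded, McDiarmid's inequality gives $\Delta\le C\sqrt{\log(2/\alpha)/n}$ with probability at least $1-\alpha$.

Finally, replacing $\rho n$ observations changes at most $\rho n$ pairs. This increases $\Delta$ by at most $2\|h\|_\infty\rho n/m\le C\rho$. Lemma 10 is deterministic, so it still applies. ∎

## References

- S. Balakrishnan and T. Manole. Stability bounds for smooth optimal transport maps and their statistical implications. arXiv:2502.12326, 2025.
- R. Baptista, B. Hosseini, N. B. Kovachki, Y. M. Marzouk and A. Sagiv. An approximation theory framework for measure-transport sampling algorithms. arXiv:2302.13965, 2023.
- A. Berlinet and C. Thomas-Agnan. *Reproducing Kernel Hilbert Spaces in Probability and Statistics*. Kluwer, 2004.
- J. Blanchet, M. Larsson, J. Park and J. Wiesel. Bounding adapted Wasserstein metrics. arXiv preprint, 2024.
- V. I. Bogachev, A. V. Kolesnikov and K. V. Medvedev. Triangular transformations of measures. *Sbornik: Mathematics*, 196, 2005.
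- M. Braun, A. Daoud and J. M. Peña. Symmetries of counterfactuals: identification and testability of counterfactual maps from covariate heterogeneity. arXiv:2611.22948, 2026.
- H. Dance and B. Bloem-Reddy. Counterfactual cocycles: a framework for robust and coherent counterfactual transports. arXiv:2405.13844, 2024. Theorem numbers refer to the version with this title.
- L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19, 1991.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probability Theory and Related Fields*, 162, 2015.
- N. J. Irons, M. Scetbon, S. Pal and Z. Harchaoui. Triangular flows for generative modeling: statistical consistency, smoothness classes, and fast rates. AISTATS, 2022. arXiv:2112.15595.
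- O. Jenkinson. Ergodic optimization in dynamical systems. *Ergodic Theory and Dynamical Systems*, 39, 2019.
- A. G. Khovanskii. *Fewnomials*. American Mathematical Society, 1991.
- M. Martino, B. Hosseini, A. Sagiv and A. Taghvaei. On the error analysis of triangular transport maps for conditional generation via MMD-based objectives. arXiv:2610.33610, 2026.
- A. Nasr-Esfahany, M. Alizadeh and D. Shah. Counterfactual identifiability of bijective causal models. ICML, 2023.
- F. De Sousa Ribeiro, A. Santhirasekaram and B. Glocker. Counterfactual identifiability via dynamic optimal transport. arXiv:2510.08294, 2025.
- P. Tan, J. Chen and D. Du. Counterfactual identifiability beyond global monotonicity: non-monotone triangular structural causal models. arXiv:2605.04413, 2026.
- S. Wang and Y. Marzouk. On minimax density estimation via measure transport. arXiv preprint, 2022.
- A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 9, 1996.
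- Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13, 1985.
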